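\documentclass[11pt]{article}
\usepackage[textwidth=6.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fmin}{f_{\min}}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Cech}{Cech}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{THE HOMOTOPY TYPE OF $t$-CONVEX HULLS\\ IN MANIFOLD INFERENCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $t$-convex hull of a point cloud is the union of the convex hulls of its subsets of radius at most $t$. It gives a minimax adaptive estimator of a submanifold for the Hausdorff distance, and we ask how wrong its topology can be. First, we characterize up to homotopy the maps that occur as the projection of a \v Cech complex onto the $t$-convex hull: they are exactly the maps that have a left homotopy inverse and are bijective on $\pi_0$ and $\pi_1$. Second, we count the spurious homology classes when $n$ points are drawn on a manifold of dimension $d\geq2$ and $t$ is $c>1$ times the coverage scale. For hypersurfaces, the homotopy type is recovered if $c^d>2$, while for $c^d<2$ the worst-case count is $n^{1-c^d/2+o(1)}$. In higher codimension, the worst-case count is $n^{1+o(1)}$ for every $c$. These results apply to the data-driven scale of Divol, whose slope parameter therefore has the critical value $2^{-1/d}$ for hypersurfaces.
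\end{abstract}

\section{Introduction}

Let $\XX_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a law $\mu$ carried by a compact connected $\mathcal C^2$ submanifold $M\subseteq\R^D$, without boundary and of dimension $1\leq d<D$. We assume that $\mu$ has a bounded density on $M$, with essential infimum $\fmin>0$. An estimator of $M$ is usually judged on two counts: its Hausdorff distance $d_H$ to $M$, and whether it has the topology of $M$. Both are governed by the coverage scale
\[
r_n:=\Big(\frac{\ln n}{\alpha_d\fmin n}\Big)^{1/d},
\]
where $\alpha_d$ is the volume of the unit ball of $\R^d$.

Write $r(\sigma)$ for the radius of the smallest ball enclosing a set $\sigma$. The $t$-convex hull of $A\subseteq\R^D$ is
\[
\Conv(t,A):=\bigcup_{\sigma\subseteq A,\ r(\sigma)\leq t}\Conv(\sigma).
\]
Divol \cite{Div21} proved that $\Conv(t,\XX_n)$ attains the minimax Hausdorff rate $r_n^2$ when $t$ is a suitable multiple of $r_n$. He also showed that $t$ can be read off the data. Given a slope $0<\lambda<1$, his scale $t_\lambda(\XX_n)$ is the smallest positive radius $t$ of a subset of $\XX_n$ such that $d_H(\Conv(t,\XX_n),\XX_n)\leq\lambda t$. As he points out, this estimator comes with no topological guarantee. We ask which topological errors a $t$-convex hull is able to make, and how many of them it makes on a random sample.

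For finite $A$, the sets $\sigma\subseteq A$ with $r(\sigma)\leq t$ form the \v Cech complex $\Cech(t,A)$, which has the homotopy type of the union $A^t$ of the closed balls of radius $t$ centered on $A$. We view its points as probability measures on $A$. Taking barycenters gives a surjection
\[
\bary:\Cech(t,A)\to\Conv(t,A).
\]
Its fibers can be disconnected, because simplices cross each other in $\R^D$. Our first result describes everything these crossings can do. Call two maps \emph{equivalent} if they agree up to homotopy once their sources and their targets are identified by homotopy equivalences.

\begin{theorem}\label{thm:char}
Let $\varphi$ be a continuous map between nonempty finite simplicial complexes. The following are equivalent.
\begin{enumerate}
\item There are $D$, a finite set $A\subseteq\R^D$ and $t>0$ such that $\varphi$ is equivalent to $\bary:\Cech(t,A)\to\Conv(t,A)$.
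\item The map $\varphi$ has a left homotopy inverse, and is bijective on $\pi_0$ and, for all base points, on $\pi_1$.
\end{enumerate}
\end{theorem}

Thus the $t$-convex hull never misses a homology class of $A^t$, and always has the right fundamental group. On the other hand, every simply connected finite complex is the homotopy type of a $t$-convex hull for which $A^t$ is contractible. Errors begin in dimension three: $\bary$ is a homotopy equivalence for all planar sets, but not for a certain set of eight points in $\R^3$ (Remarks \ref{rem:plane} and \ref{rem:eight}).

One may hope that such errors disappear on a random sample of a smooth manifold. Our second result measures to what extent this is true. Let $\beta_j$ be the $j$th rational Betti number, and set
\[
\gamma(c):=1-\frac{c^d}{2}\quad\text{if }D=d+1,\qquad\qquad\gamma(c):=1\quad\text{if }D\geq d+2.
\]
``With high probability'' means with probability tending to $1$ as $n\to\infty$, the law $\mu$ being fixed.

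\begin{theorem}\label{thm:random}
Let $t_n$ be scales, possibly depending on the data, such that $t_n/r_n\to c>1$ in probability. Let $\hat M=\Conv(t_n,\XX_n)$ and $\delta>0$.
\begin{enumerate}
\item With high probability, the nearest point projection $\hat M\to M$ has a right homotopy inverse and is bijective on $\pi_0$ and $\pi_1$. If $d=1$, or if $D=d+1$ and $c^d>2$, it is a homotopy equivalence with high probability.
\item For each $j$, with high probability, $0\leq\beta_j(\hat M)-\beta_j(M)\leq n^{\gamma(c)+\delta}$.
\item For all $2\leq d<D$, there is a $\mathcal C^\infty$ embedded $d$-sphere $M\subseteq\R^D$, depending only on $d$ and $D$, with the following property. If $\mu$ is uniform on $M$ and $\gamma(c)>0$, then $\beta_2(\hat M)\geq n^{\gamma(c)-\delta}$ with high probability.
\end{enumerate}
\end{theorem}

The factor $1/2$ in $\gamma$ has a simple meaning. The union of balls is correct once no ball of radius about $t$ on $M$ is empty. For a hypersurface, the $t$-convex hull is correct once no \emph{half}-ball is empty, and a single empty half-ball is enough to create a cavity.

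\begin{cor}\label{cor:adaptive}
For every $0<\lambda<1$, Theorem \ref{thm:random} applies to $t_n=t_\lambda(\XX_n)$ with $c=1/\lambda$. In particular, for $d\geq2$, the estimator $\Conv(t_\lambda(\XX_n),\XX_n)$ recovers with high probability the homotopy type of every hypersurface if $\lambda<2^{-1/d}$. It fails to do so for some smooth hypersurface if $\lambda>2^{-1/d}$.
\end{cor}

The slopes $\lambda<1/\sqrt2$, singled out in \cite{Div21} because they are minimax for all $d\geq2$, are therefore topologically correct for all hypersurfaces. In codimension at least two, no slope is correct for all manifolds of dimension $d\geq2$.

\subsection*{Related work}

The set $\Conv(t,A)$ was used by Attali, Lieutier and Salinas \cite{ALS13} as a tool for studying \v Cech and Rips complexes. Conditions under which $A^t$ retracts onto $M$ go back to \cite{NSW08} and were made tight in \cite{ADF24}. Sharp homological thresholds for random \v Cech complexes on the flat torus are given in \cite{Bob22}. The estimator of \cite{AL18} is minimax and isotopic to $M$, but has to be tuned using the parameters of the model.

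The closest works concern the image in $\R^D$ of the Rips complex, called its shadow. Chambers, de Silva, Erickson and Ghrist \cite{CSEG10} showed that the projection onto the shadow is a $\pi_1$-isomorphism in the plane and need not be $\pi_1$-surjective in $\R^4$. Adamaszek, Frick and Vakili \cite{AFV17} proved $\pi_1$-surjectivity in $\R^3$. Kawamura, Majhi and Mitra \cite{KMM26} ask whether Rips shadows of dense samples recover the homotopy type of a manifold. They treat closed curves, and prove statements about limits over samples and scales. We know of no earlier characterization such as Theorem \ref{thm:char}, nor of a sharp threshold for the shadow of a random complex.

We borrow three ideas. Separation by a bisector, as in Lemma \ref{lem:two}, is used in \cite[Proposition 3.2]{AFV17}. Lifting a configuration by small heights in order to prescribe crossings is used in \cite[Proposition 5.4]{CSEG10}. Grouping simplices by their smallest enclosing ball, as in Proposition \ref{prop:fiber}, underlies the Morse theory of Bauer and Edelsbrunner \cite{BE17}.

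\section{Background on the reach and on unions of balls}

We write $\BB(x,r)$ and $\bar\BB(x,r)$ for open and closed balls, $E^r$ for the closed $r$-neighborhood of a set $E$, and $\Delta(\sigma)$ for the simplex of probability measures on a finite set $\sigma$. Let $\tau>0$ be the reach of $M$, so that the nearest point projection $\pi_M$ is defined and continuous at distance less than $\tau$ from $M$. Let $\pi_x$ be the orthogonal projection on $T_xM$, and $\pi_x^\perp=\mathrm{id}-\pi_x$. For $A\subseteq M$, let $\eps(A)=d_H(A,M)$.

\begin{lemma}[{\cite{Fed59}, \cite[Sections 2 and 3]{Div21}}]\label{lem:reach}
Let $x,y\in M$.
\begin{enumerate}
\item $|\pi_x^\perp(y-x)|\leq|y-x|^2/(2\tau)$.
\item If $|p-x|<\tau$, then $\pi_M(p)=x$ if and only if $\pi_x(p-x)=0$.
\item If $|x-y|\leq\tau/2$, then $\|\pi_x-\pi_y\|_{\mathrm{op}}\leq2|x-y|/\tau$.
\item For $r\leq\tau/3$, the map $\pi_x(\cdot-x)$ is injective on $M\cap\BB(x,r)$, and its image contains $T_xM\cap\BB(0,7r/8)$.
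\item Every point of $\Conv(t,A)$ is within $t$ of $A$, and within $t^2/\tau$ of $M$ if $A\subseteq M$.
\end{enumerate}
\end{lemma}

We use three topological results.
\begin{itemize}
\item \emph{Smale's theorem} \cite{Sma57}, combined with Whitehead's. A continuous surjection between compact triangulable spaces, with contractible and locally contractible fibers, is a homotopy equivalence.
\item \emph{The nerve theorem} \cite{BKRR23}. Let $N$ be the nerve of finitely many compact convex sets $C_i$, and choose $p_I\in\bigcap_{i\in I}C_i$ for each $I\in N$. The map $N\to\bigcup_iC_i$ that sends the barycenter of $I$ to $p_I$, and is affine on the barycentric subdivision, is a homotopy equivalence.
\item \emph{The reconstruction theorem} \cite{ADF24}. Let $P$ be compact with reach at least $R$, let $A\subseteq P^\delta$ be finite, and let $t+\delta<R$. If $P^\alpha\subseteq A^t$ and $t^2\leq(R-\delta)^2-(R-\alpha)^2$, then $A^t$ deformation retracts onto $P$ along the nearest point projection.
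\end{itemize}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:bar}
For finite $A$, the composite $\Cech(t,A)\to\Conv(t,A)\subseteq A^t$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
The set of pairs $(\nu,z)\in\Cech(t,A)\times A^t$ with $\supp\nu\subseteq\bar\BB(z,t)$ is compact and semialgebraic. Its two projections have nonempty convex fibers, so they are homotopy equivalences. For $y$ on the segment $[\bary\nu,z]$, we have $\int|a-y|^2d\nu(a)\leq\int|a-z|^2d\nu(a)\leq t^2$, so $y\in A^t$. Hence $(\nu,z)\mapsto\bary\nu$ is homotopic in $A^t$ to the second projection.
\end{proof}

\begin{lemma}\label{lem:ball}
If $B$ is a closed ball of radius $t<\tau$, then $\pi_M(\Conv(M\cap B))=M\cap B$. In particular, $M\cap B$ is connected or empty.
\end{lemma}

\begin{proof}
Let $z$ be the center of $B$. Write $p\in\Conv(M\cap B)$ as $x+su$, with $x=\pi_M(p)$, $u$ a unit normal vector and $0\leq s\leq t$. For $a\in M\cap B$,
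\[
2\tau\langle a-x,u\rangle\leq|a-x|^2\leq t^2-|z-x|^2+2\langle a-x,z-x\rangle.
\]
The outer terms are affine in $a$, so we may replace $a$ by $p$ in them. This gives $(|z-x|-s)^2\leq t^2-2\tau s+s^2\leq(t-s)^2$, whence $x\in B$.
\end{proof}

Lemma \ref{lem:ball} shows that $\Conv(t,M)$ contains the segment $[p,\pi_M(p)]$ whenever it contains $p$. It therefore deformation retracts onto $M$ for all $t<\tau$, in every codimension. The errors counted in Theorem \ref{thm:random} are due to sampling alone.

\section{Homotopy types of $t$-convex hulls}

This section proves Theorem \ref{thm:char}.

\subsection*{Proof that 1 implies 2}

The set $\Conv(t,A)$ is the union of the finitely many polytopes $\Conv(A\cap B)$, where $B$ is a closed ball of radius $t$. Two of them cannot meet without sharing a point of $A$.

\begin{lemma}\label{lem:two}
Let $B,B'$ be closed balls of radius $t$. If $\Conv(A\cap B)$ meets $\Conv(A\cap B')$, then $A\cap B\cap B'\neq\emptyset$.
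\end{lemma}

\begin{proof}
Otherwise, the points of $A\cap B$ are strictly closer to the center of $B$ than to that of $B'$, and conversely. The bisector of the centers then strictly separates the two polytopes.
\end{proof}

By Lemma \ref{lem:bar}, $\bary$ has a left homotopy inverse, so it is injective on $\pi_0$ and on all homotopy groups. It is onto, hence onto on $\pi_0$. A loop of $\Conv(t,A)$ based at a point of $A$ is homotopic to a polygonal loop $p_0\cdots p_m$ with $[p_{i-1},p_i]\subseteq\Conv(A\cap B_i)$ for some balls $B_i$ of radius $t$. For $0<i<m$, move $p_i$ linearly to a point of $A\cap B_i\cap B_{i+1}$. Each segment stays in its polytope, and the final loop consists of edges of $\Cech(t,A)$. So $\bary$ is onto on $\pi_1$.

\begin{rem}\label{rem:plane}
A compact planar polyhedron has trivial homotopy groups in degrees at least $2$. For $D\leq2$, the map $\bary$ is thus bijective on all homotopy groups, and is a homotopy equivalence.
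\end{rem}

\subsection*{Proof that 2 implies 1}

We show that three or more of the polytopes can be made to meet at will without sharing a point of $A$. We first put $\varphi$ in a form where no edge has to be added. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:pair}
If $\varphi$ is bijective on $\pi_0$ and onto on $\pi_1$, it is equivalent to an inclusion $N_0\subseteq N$ of finite simplicial complexes with the same vertices and edges. Moreover, every iterated barycentric subdivision of $N$ has a subcomplex that contains all its vertices and edges, and contains $N_0$ as a deformation retract.
\end{lemma}

Embed $N_0$ in some $\R^k$ and let $P$ be a smooth regular neighborhood of it \cite{Hir62}, rescaled to have reach at least $10$. The left homotopy inverse provides a map $\psi:N\to P$ whose restriction to $N_0$ is a homotopy equivalence. Let $\eta>0$ be small in terms of $\dim N$; the constants in $O(\cdot)$ below depend only on $\dim N$. By the second part of Lemma \ref{lem:pair}, we may assume that $\psi$ maps each simplex to a set of diameter at most $\eta$.

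\medskip\noindent\emph{The point set.} Let $\{1,\dots,m\}$ be the vertex set of $N$, and $(e_i)$ the canonical basis of $\R^m$. For $I\in N$, let $x_I$ be the image under $\psi$ of its barycenter. In $\R^k\times\R^m$, put
\[
y_I=\Big(x_I,\,3\eta\sum_{i\in I}e_i\Big),\qquad w_i=\big(x_{\{i\}},\,(2+\eta)e_i\big).
\]
We define a finite set $\Lambda$ of labels, each with a position in $\R^k\times\R^m$. A label is either \emph{near}, and then has a \emph{type} in $N_0\cup\{\emptyset\}$, or \emph{far}, and then has an \emph{index} in $\{1,\dots,m\}$.
\begin{itemize}
\item For each $x$ in a finite $\eta$-net of $P$, there is a near label of type $\emptyset$ at $(x,0)$.
\item For each $I\in N_0$, there is a near label $v_I$ of type $I$ at $y_I$.
\item For each $J\in N\setminus N_0$ and $i\in J$, there is a far label $w_{J,i}$ of index $i$ at $w_i$. For each $j\in J\setminus\{i\}$, there is also a near label $v_{J,i,j}$ of type $\{i,j\}$ at
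\[
\big(x_J,\,3\eta(e_i+(|J|-1)e_j)\big)-\eta^2(w_i-y_J).
\]
\end{itemize}
The type $\{i,j\}$ belongs to $N_0$ because $N_0$ contains all edges of $N$. The probability measures
\[
\mu_{J,i}=\frac1{1+\eta^2}\Big(\eta^2\delta_{w_{J,i}}+\frac1{|J|-1}\sum_{j\in J\setminus\{i\}}\delta_{v_{J,i,j}}\Big)\in\R^\Lambda
\]
have pairwise disjoint supports, and the mean position under $\mu_{J,i}$ is $y_J$ for every $i\in J$.

Let $\Pi$ be the orthogonal projection of $\R^\Lambda$ whose kernel is spanned by the differences $\mu_{J,i}-\mu_{J,i'}$. Append to the position of each label $\ell$ the coordinates $\frac\eta4\Pi\delta_\ell$, and let $A$ be the resulting set of points. Two probability measures $\nu,\nu'$ on $\Lambda$ have the same barycenter if and only if
\begin{equation}\label{eq:rel}
\nu'-\nu=\sum_{J,i}c_{J,i}\,\mu_{J,i},\qquad\text{with }\sum_{i\in J}c_{J,i}=0\text{ for each }J.
\end{equation}
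In particular, distinct labels give distinct points, and we identify $A$ with $\Lambda$. Let $V$ be the set of near labels, $V_i$ the set of those whose type contains $i$, and $W_i$ the union of $V_i$ and the far labels of index $i$. Take $t=1+\eta/4$.

\medskip\noindent\emph{The \v Cech complex.} The position of a label of $V_i$ is within $O(\eta)$ of $(x_{\{i\}},0)$, and its $e_i$-coordinate is at least $2\eta$. Its squared distance to $(x_{\{i\}},(1+\eta)e_i)$ is thus at most $1-2\eta+O(\eta^2)<1$. The point $w_i$ is at distance $1$ from the same center, so $r(W_i)\leq t$.

A near label outside $V_i$ has $e_i$-coordinate $O(\eta^2)$, and a far label of another index has $e_i$-coordinate $0$. Both are at distance more than $2t$ from the far labels of index $i$. Therefore
\[
\Cech(t,A)=\Cech(t,V)\cup\bigcup_i\Delta(W_i).
\]
Each $\Delta(W_i)$ is attached along its nonempty face $\Delta(V_i)$, so $\Cech(t,A)$ deformation retracts onto $\Cech(t,V)$.

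\medskip\noindent\emph{The crossings.} In \eqref{eq:rel}, $c_{J,i}>0$ forces $\nu'$ to charge $w_{J,i}$, and $c_{J,i}<0$ forces $\nu$ to charge it. So two distinct measures with the same barycenter both charge far labels. It follows that $\bary$ maps $\Cech(t,V)$ homeomorphically onto $\Conv(t,V)$. It also follows that, with $U=\bigcup_i\Conv(W_i)$ and $U_0=\bigcup_i\Conv(V_i)$,
\begin{equation}\label{eq:glue}
\Conv(t,A)=\Conv(t,V)\cup U,\qquad\Conv(t,V)\cap U=U_0,
\end{equation}
and that the nerve of the sets $\Conv(V_i)$ is the nerve of the sets $V_i$, namely $N_0$.

We claim that the nerve of the sets $\Conv(W_i)$ is $N$. It contains $N_0$, and it contains each $J\in N\setminus N_0$ because $p_J=\bary\mu_{J,i}$ does not depend on $i\in J$. Conversely, let $\nu_i\in\Delta(W_i)$, $i\in F$, have a common barycenter. If none of them charges a far label, then $F\in N_0$. Otherwise, some $\nu_i$ charges some $w_{J,i}$. For $i'\in F\setminus\{i\}$, write \eqref{eq:rel} for $\nu_{i'}-\nu_i$. We have $c_{J,i}<0$, so $c_{J,l}>0$ for some $l\in J$. Then $\nu_{i'}$ charges $w_{J,l}$, so $i'=l\in J$. Hence $F\subseteq J$, which proves the claim.

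\medskip\noindent\emph{Conclusion.} The nerve theorem, with the points $v_I$ and $p_J$, gives a homotopy equivalence $g:N\to U$ that restricts to a homotopy equivalence $N_0\to U_0$. Identify $P$ with $P\times\{0\}$. As $d_H(V,P)=O(\eta)$, the reconstruction theorem with $R=10$, $\delta=1/10$ and $\alpha=1/2$ shows that $P\subseteq V^t$ is a homotopy equivalence.

On $N_0$, the map $g$ is within $O(\eta)$ of $\psi$, so the two are homotopic in $P^{1/2}\subseteq V^t$. Hence $U_0\subseteq V^t$ is a homotopy equivalence. So is $\Conv(t,V)\subseteq V^t$, by Lemma \ref{lem:bar} and the homeomorphism above. Thus $\Conv(t,V)$ deformation retracts onto its subpolyhedron $U_0$, and by \eqref{eq:glue}, $\Conv(t,A)$ deformation retracts onto $U$. The map $\bary$ is therefore equivalent to $U_0\subseteq U$, to $N_0\subseteq N$, and to $\varphi$. This proves Theorem \ref{thm:char}.

\section{Recovering the topology of a manifold}

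We now take a finite set $A\subseteq M$, first deterministic and then random, and study the fibers of $\pi_M$ on $\Conv(t,A)$. The relevant quantity is the radius of the largest empty half-ball centered at $y\in M$:
\[
\eps_{1/2}(y,A):=\sup_{v\in T_yM}\ \inf\{|a-y|:\ a\in A,\ \langle a-y,v\rangle\geq0\}.
\]

\begin{prop}\label{prop:fiber}
Let $x\in M$ and $t>0$. If $\eps_{1/2}(y,A)\leq t-90t^2/\tau$ for all $y\in M\cap\BB(x,8t)$, then $\Conv(t,A)\cap\pi_M^{-1}(x)$ is nonempty and connected. If $D=d+1$, it is therefore a segment, possibly reduced to a point.
\end{prop}

\begin{proof}
Let $\theta=t/\tau$, which is at most $1/90$ by hypothesis. We first prove the following claim. If $z\in\Conv(M\cap\bar\BB(x,9t))$ and $|z-x|\leq6t$, then
\begin{equation}\label{eq:iota}
\text{there is }\iota\in\Delta(A\cap\BB(z,t))\text{ with }\pi_x(\bary\iota-z)=0.
\end{equation}
If not, some unit vector $u\in T_xM$ satisfies $\langle a-z,u\rangle<0$ for all $a\in A\cap\BB(z,t)$. By Lemma \ref{lem:reach}, there is $y\in M\cap\BB(x,8t)$ with $\pi_x(y-z)=16\theta tu$. The same lemma gives
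\[
|\pi_x^\perp(y-x)|\leq32\theta t,\qquad|\pi_x^\perp(z-x)|\leq41\theta t,\qquad|u-\pi_yu|\leq16\theta.
\]
In particular, $|y-z|\leq89\theta t$. By hypothesis, some $a\in A$ has $|a-y|\leq t-90\theta t$ and $\langle a-y,\pi_yu\rangle\geq0$. Then $|a-z|<t$ and $\langle a-z,u\rangle=\langle a-y,u\rangle+16\theta t\geq0$, a contradiction.

Call $\sigma\subseteq A$ \emph{tight} if it lies on the boundary of its smallest enclosing ball, and the center of that ball is the barycenter of a probability measure with support exactly $\sigma$. Every nonempty subset of $A$ contains a tight set with the same smallest enclosing ball. List the tight sets of radius in $(t,3t]$ as $\sigma_1,\dots,\sigma_m$, by nonincreasing radius. Let $F_k$ be the set of $\nu\in\Cech(3t,A)$ such that $\pi_M(\bary\nu)=x$ and $\supp\nu$ contains none of $\sigma_1,\dots,\sigma_k$. Then $F_m$ is the fiber of $\Cech(t,A)$ over $x$.

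We show that $F_k$ is a retract of $F_{k-1}$, assuming as we may that they differ. Let $\bar\BB(z,r)$ be the smallest ball enclosing $\sigma_k$, and write $z=\bary\zeta$ with $\supp\zeta=\sigma_k$. Measures in $F_{k-1}$ have supports of radius at most $r$. By uniqueness of the smallest enclosing ball, those in $F_{k-1}\setminus F_k$ are supported in $\bar\BB(z,r)$. Their barycenters are within $3t$ of both $z$ and $x$, so $|z-x|\leq6t$ and $\bar\BB(z,r)\subseteq\bar\BB(x,9t)$. Take $\iota$ as in \eqref{eq:iota}, and consider the continuous map
\[
\nu\mapsto\nu'=\nu+s(\nu)(\iota-\zeta),\qquad s(\nu)=\min_{a\in\sigma_k}\frac{\nu(a)}{\zeta(a)}.
\]
It is the identity on $F_k$. For $\nu\in F_{k-1}\setminus F_k$, the measure $\nu'$ is a probability supported in $\bar\BB(z,r)$, and its barycenter projects on $x$ by Lemma \ref{lem:reach}. Its support misses a point of $\sigma_k$, and has gained only points of the open ball $\BB(z,r)$. If it contained $\sigma_l$ with $l<k$, then $r(\sigma_l)\geq r$ would force $\sigma_l$ to lie on the boundary of this ball. We would get $\sigma_l\subseteq\supp\nu$, which is excluded. So $\nu'\in F_k$.

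Hence $F_m$ is a retract of $F_0$. The convex set
\[
G=\{\nu\in\Delta(A\cap\bar\BB(x,3t)):\ \pi_x(\bary\nu-x)=0\}
\]
satisfies $F_m\subseteq G\subseteq F_0$, and is nonempty by \eqref{eq:iota} with $z=x$. So $F_m$ is a retract of $G$. It is thus nonempty and connected, and so is its image under $\bary$. When $D=d+1$, this image is a compact subset of the normal line at $x$.
\end{proof}

\begin{prop}\label{prop:det}
Let $0<t\leq\tau/10$ satisfy $\eps(A)+t^2/\tau\leq t$. Then $\pi_M:\Conv(t,A)\to M$ has a right homotopy inverse and is bijective on $\pi_0$ and $\pi_1$. It is a homotopy equivalence if $d=1$, or if $D=d+1$ and $2\eps(A)+91t^2/\tau\leq t$.
\end{prop}

\begin{proof}
The reconstruction theorem with $\delta=0$ and $\alpha=t^2/\tau$ shows that $\pi_M:A^t\to M$ is a homotopy equivalence. So is $\pi_M\circ\bary$, by Lemma \ref{lem:bar}, and the first assertion follows from Theorem \ref{thm:char}. In particular $\pi_M$ is onto on $H_d(\cdot;\mathbb Z/2)$, so it maps $\Conv(t,A)$ onto $M$. Its fibers are finite unions of polytopes. By Smale's theorem, it remains to see that they are contractible.

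Let $d=1$ and $x\in M$. The tangential coordinate $s=\pi_x(\cdot-x)$ is injective on $M\cap\BB(x,\tau/3)$. Suppose that $\Conv(A\cap B)$ meets the fiber over $x$, where $B$ is a closed ball of radius $t$. Then $B\subseteq\BB(x,\tau/3)$, the intersection is $\Conv(A\cap B)\cap\{s=0\}$, and $s$ takes nonpositive and nonnegative values on $A\cap B$. By Lemma \ref{lem:ball}, $s(M\cap B)$ is an interval. So $B$ contains the points $a_-,a_+$ of $A\cap\BB(x,\tau/3)$ where $s$ takes its largest nonpositive and its smallest nonnegative value. The fiber is thus star-shaped about the zero of $s$ on $[a_-,a_+]$.

Let $D=d+1$ and $\eps=\eps(A)$. Given $y\in M$ and a unit vector $v\in T_yM$, Lemma \ref{lem:reach} provides $y'\in M$ with $\pi_y(y'-y)=\eps v$ and $|y'-y|\leq\eps+\eps^2/\tau$. A point $a\in A$ within $\eps$ of $y'$ satisfies $\langle a-y,v\rangle\geq0$. Hence $\eps_{1/2}(y,A)\leq2\eps+t^2/\tau$, and Proposition \ref{prop:fiber} applies at every $x$.
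\end{proof}

\subsection*{Proof of points 1 and 2 of Theorem \ref{thm:random}}

Fix $1<c_0<c_1<c<c_2$. With high probability, $t_n\in[c_1r_n,c_2r_n]$, and we argue simultaneously for all $t$ in this interval. Write $S=\Conv(t,\XX_n)$. By \cite[Proposition 3.9]{Div21}, $\eps(\XX_n)\leq c_0r_n$ with high probability. Proposition \ref{prop:det} then gives the first sentence of point 1, the case $d=1$, and the inequality $\beta_j(S)\geq\beta_j(M)$.

\begin{lemma}\label{lem:local}
Let $W\subseteq M$ be closed, and suppose that the fibers of $\pi_M:S\to M$ over $M\setminus W$ are segments. If a compact polyhedron $S'\subseteq S$ contains $S_W=S\cap\pi_M^{-1}(W)$, then $\beta_j(S)\leq\beta_j(M)+\beta_j(S')$.
\end{lemma}

\begin{proof}
We use rational Alexander--Spanier cohomology. By the Vietoris--Begle theorem \cite[Theorem 6.9.15]{Spa66}, a surjection of compact Hausdorff spaces with acyclic fibers induces an isomorphism. Applied to the one-point compactifications of $S\setminus S_W$ and $M\setminus W$, it gives $H^j(M,W)\cong H^j(S,S_W)$. A class of $H^j(S)$ that vanishes on $S'$ comes from $H^j(S,S_W)$, hence from $H^j(M)$. So the kernel of $H^j(S)\to H^j(S')$ has dimension at most $\beta_j(M)$.
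\end{proof}

As the density is bounded, a Chernoff bound and a union bound over a net show that, with high probability, every ball of radius $20c_2r_n$ contains $O(\ln n)$ sample points. Suppose that $W$ is as in Lemma \ref{lem:local} and is covered by $m$ closed balls of radius $9c_2r_n$. Let $S'$ be the union of the sets $\Conv(\sigma)$ that meet $S_W$, over $\sigma\in\Cech(t,\XX_n)$ with at most $D+1$ points. It contains $S_W$ by Carath\'eodory's theorem. There are at most $m(\ln n)^{O(1)}$ such sets, and each meets at most $(\ln n)^{O(1)}$ others. Counting the $j$-simplices of their nerve, we obtain
\begin{equation}\label{eq:betti}
\beta_j(S)\leq\beta_j(M)+m(\ln n)^{O(1)}.
\end{equation}
With $W=M$ and $m=O(n)$, this proves point 2 when $D\geq d+2$.

Let now $D=d+1$, $r=c_0r_n$, and let $\xi>0$ be a small constant. Take a $\xi r$-net of $M$ with $O(n)$ points $y'$. At each of them, take a $\xi$-net of unit tangent vectors $v'$, of bounded size, and set
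\[
E(y',v')=\{a\in M:\ |a-y'|\leq(1-\xi)r,\ \langle a-y',v'\rangle\geq3\xi r\}.
\]
For large $n$, the image of this set under $\pi_{y'}(\cdot-y')$ contains all tangent vectors $w$ with $|w|\leq(1-2\xi)r$ and $\langle w,v'\rangle\geq3\xi r$. Its $\mu$-mass is therefore at least $(1-O(\xi))c_0^d\ln n/(2n)$.

Call $y'$ \emph{bad} if one of the sets $E(y',v')$ misses $\XX_n$. If $c_0$ is close to $c$ and $\xi$ is small, the number $m$ of bad points has expectation $O(n^{\gamma(c)+\delta/3})$. So $m\leq n^{\gamma(c)+\delta/2}$ with high probability.

Suppose that $y\in M$ is within $\xi r$ of a net point $y'$ that is not bad. For large $n$, every unit vector $v\in T_yM$ is within $2\xi$ of some $v'$. Any $a\in E(y',v')$ then satisfies $|a-y|\leq r$ and $\langle a-y,v\rangle\geq0$. Thus $\eps_{1/2}(y,\XX_n)\leq r\leq t-90t^2/\tau$.

By Proposition \ref{prop:fiber}, we may take for $W$ the set of points of $M$ within $9c_2r_n$ of a bad point, and \eqref{eq:betti} gives point 2. If $c^d>2$, we choose $\delta<-\gamma(c)$ and get $m=0$. All fibers are then segments, and Smale's theorem completes the proof of point 1.

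\section{Spurious spheres in $t$-convex hulls}

Throughout this section, $d\geq2$. The configurations used for Theorem \ref{thm:char} rely on exact affine relations and leave most of space empty. To obtain errors in a random sample, we need configurations that survive perturbation and only require a small region to be empty. We detect the errors with the following lemma, where $\partial\Delta^3$ is the boundary of the standard tetrahedron.

\begin{lemma}\label{lem:detect}
Let $G_0,\dots,G_3\subseteq\R^D$ be closed sets with no common point. Let $C_i\subseteq G_i$ be convex sets, any three of which have a common point. Then there are maps $\omega:\partial\Delta^3\to\bigcup_iC_i$ and $\chi:\bigcup_iG_i\to\partial\Delta^3$ such that $\chi\circ\omega$ has degree one and $\chi(G_0)$ lies in a face.
\end{lemma}

\begin{proof}
Choose $q_j\in\bigcap_{i\neq j}C_i$ and let $\omega(s)=\sum_js_jq_j$. Let $\chi(y)$ be the vector $(d(y,G_i))_i$, normalized to have sum one. Then $\chi\circ\omega$ preserves each face $\{s_i=0\}$, so it is linearly homotopic to the identity within $\partial\Delta^3$.
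\end{proof}

\begin{definition}
Let $Q=\bar\BB(0,10)\subseteq\R^d$. A \emph{trap} of codimension $k$ consists of compact sets $\Omega_0,\dots,\Omega_3\subseteq Q$ with $\Omega_1\subseteq\bar\BB(0,5)$, finite sets $\sigma_i\subseteq\Omega_i$ with $r(\sigma_i)\leq1$, and a locally constant map $\Phi$ from $\Omega=\bigcup_i\Omega_i$ to $\R^k$. Writing $\hat E\subseteq\R^{d+k}$ for the graph of $\Phi$ over $E$, we require that:
\begin{itemize}
\item[(T1)] for some $\rho\in(1,3/2)$, every subset of $\Omega$ of radius at most $\rho$ lies in one of the $\Omega_i$;
\item[(T2)] the four sets $\Conv(\hat\Omega_i)$ have no common point;
\item[(T3)] any three of the sets $\Conv(\hat\sigma_i)$ have a common point.
\end{itemize}
The \emph{cost} of the trap is the volume of $Q\setminus\Omega$, and its \emph{depth} is $d_H(\Omega,Q)$.
\end{definition}

\subsection*{Construction of traps}

\begin{lemma}\label{lem:trap2}
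There are traps of codimension $2$ with arbitrarily small cost and depth.
\end{lemma}

\begin{proof}
Let $u_1,u_2,u_3$ be unit vectors with sum zero, and let $u_i'$ be a unit vector of their plane orthogonal to $u_i$. For small $\eta>0$, let
\[
w_i=(2-\eta)u_i,\qquad H_i=\{y:\langle y,u_i\rangle\geq-\eta\},\qquad v_i^\pm=-\tfrac\eta2u_i\pm2\eta u_i'.
\]
To obtain $\Omega_0$, remove from $Q$ the prism $H_1\cap H_2\cap H_3$ and the open $\eta/10$-neighborhoods of the hyperplanes $\partial H_i$ and of the points $w_i$. For $i=1,2,3$, let $\Omega_i=(\Omega_0\cap H_i\cap\bar\BB(0,5))\cup\{w_i\}$. The cost and the depth tend to $0$ with $\eta$. Condition (T1) holds with $\rho=1+\eta/40$, because the points of $\Omega$ within $2\rho$ of $w_i$ lie in $\Omega_i$.

Let $\sigma_0$ consist of the six points $v_i^\pm$. The scalar products of $v_i^\pm$ with $u_i$ and with the other two vectors are $-\eta/2$ and $(1/4\pm\sqrt3)\eta$. So $\sigma_0\subseteq\Omega_0$, and any two of the $H_i$ share a point of $\sigma_0$. The set $\sigma_i=(\sigma_0\cap H_i)\cup\{w_i\}$ lies in the closed unit ball centered at $(1-\eta)u_i$.

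Put $\Phi=(\mathbf 1_{H_1}-\mathbf 1_{H_2},0)$ on $\Omega_0$ and $\Phi(w_i)=(L_i,1)$. With $\theta=\eta/(4-\eta)$, we have $\theta w_i+(1-\theta)(v_i^++v_i^-)/2=0$. Choose $L_i$ so that the same combination of the values of $\Phi$ is $(0,\theta)$. This gives (T3) for the triple $\{1,2,3\}$. The other triples share a point of $\hat\sigma_0$.

Suppose that $(y,h_1,h_2)$ lies in all the $\Conv(\hat\Omega_i)$. From $i=0$ we get $h_2=0$, so its representations for $i\geq1$ give no weight to $w_i$. From $i=1$ and $i=2$ we get $h_1\geq0$ and $h_1\leq0$. The representation for $i=1$ then only uses points of $\Omega_0\cap H_1\cap H_2$, which all lie in the open half-space complementary to $H_3$. This contradicts $y\in\Conv(\Omega_3)\subseteq H_3$, and proves (T2).
\end{proof}

\begin{lemma}\label{lem:trap1}
There are traps of codimension $1$ whose cost and depth are arbitrarily close to $\alpha_d/2$ and $1/2$.
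\end{lemma}

\begin{proof}
Let $\kappa>0$ be small and $\eta=\kappa^2/8$. In the plane of the first two coordinates, consider the eight points
\begin{gather*}
a=(0,0),\quad a'=(2,0),\quad g=(0,\eta^2),\quad g'=(2,\eta^2),\quad b=(1,\tfrac12),\\
w=(4\eta-2,0),\quad w^\pm=(\eta,\pm2\sqrt\eta).
\end{gather*}
Let $\Omega=I\cup O\cup\{a,a',g,g',w\}$, where
\begin{align*}
I&=\{y:\ |y-e_1|\leq1-\kappa,\ y_2\geq\kappa\},\\
O&=\{y\in Q:\ |y-e_1|\geq1+\kappa,\ |y-w|\geq\kappa,\ y_1\notin(0,\kappa)\}\cup\{w^+,w^-\}.
\end{align*}
The set $Q\setminus\Omega$ consists of the half-ball $\{|y-e_1|<1,\ y_2<0\}$ and of a set whose volume tends to $0$ with $\kappa$. This gives the limits of the cost and of the depth. Define
\[
\begin{array}{ll}
\Omega_0=\Omega\setminus\{a',g',w\},&\sigma_0=\{a,g,b\},\\
\Omega_1=I\cup\{a,a'\},&\sigma_1=\{a,a',b\},\\
\Omega_2=\Omega\setminus\{a,w\},&\sigma_2=\{g,g',b\},\\
\Omega_3=\Omega\cap\{y_1\leq\eta\},\qquad&\sigma_3=\{a,g,w,w^+,w^-\}.
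\end{array}
\]
The $\sigma_i$ lie in the closed unit balls centered at $(\frac12,0)$, $(1,0)$, $(1,\eta^2)$ and $(4\eta-1,0)$ respectively.

For (T1), let $\rho$ be close to $1$ and let $E\subseteq\Omega$ have radius at most $\rho$. If $w\in E$, then $y_1<\kappa$ on $E$. As no point of $\Omega$ has $\eta<y_1<\kappa$, we get $E\subseteq\Omega_3$. If $E$ contains neither $w$ nor $a$, then $E\subseteq\Omega_2$. Suppose that it contains $a$ but not $w$. Then $g'\notin E$, since $|g'-a|>2$. If $a'\notin E$, then $E\subseteq\Omega_0$. If $a'\in E$, then $E$ lies in a neighborhood of $\bar\BB(e_1,1)$ that shrinks as $\rho\to1$. This ball misses the compact set $\Omega\setminus\Omega_1$ (note that $|w^\pm-e_1|=1+\eta$), so $E\subseteq\Omega_1$.

Set $\Phi=0$ on $\Omega_1$, $\Phi=-20$ on $O$, $\Phi(g)=\eta^2-\eta$ and $\Phi(g')=2+\eta^2-\eta$. The point $p=(\eta-\eta^2,\eta^2)$ lies in the triangle $aa'b$ and on the segment $[g,g']$, and in both cases its lift has height $0$. It is also interior to the triangle $ww^+w^-$, and we choose $\Phi(w)$ so that this third lift has height $0$. The other three triples in (T3) share the lifts of $a$, $g$ or $b$.

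Finally, suppose that $(y,h)$ lies in all the $\Conv(\hat\Omega_i)$. From $i=1$ and $i=3$ we get $h=0$ and $y_1\leq\eta$. On $\Omega_0$ we have $\Phi\leq0$, with equality only on $I\cup\{a\}$, so $y_2\geq\kappa y_1/2$. The affine function
\[
\ell(y,h)=y_1-\eta+\eta^2-h-\tfrac\kappa2(y_2-\eta^2)
\]
vanishes at the lifts of $g$ and $g'$, and is positive on those of $a'$, $I$ and $O$. It is thus nonnegative on $\Conv(\hat\Omega_2)$. But at our point,
\[
\ell(y,0)\leq\big(1-\tfrac{\kappa^2}4\big)\eta-\eta+\big(1+\tfrac\kappa2\big)\eta^2=\big(\tfrac\kappa2-1\big)\eta^2<0.
\]
This proves (T2).
\end{proof}

For $\xi>0$, let $L_\xi(y,h)=(y,\xi h)$. This map preserves all incidences between convex hulls, and for small $\xi$ it makes the heights metrically negligible.

\begin{rem}\label{rem:eight}
Take $d=2$ in the last proof, and let $A\subseteq\R^3$ be the image under $L_\xi$ of the eight lifted points. Choose $t\in(1,\rho)$ that is not the radius of a subset of the eight planar points. For small $\xi$, the complex $\Cech(t,A)$ is that of the planar points, so $\beta_2(A^t)=0$. Lemma \ref{lem:detect}, with $G_i=L_\xi\Conv(\hat\Omega_i)$ and $C_i=L_\xi\Conv(\hat\sigma_i)$, gives $\beta_2(\Conv(t,A))\geq1$.
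\end{rem}

The next lemma turns a trap into a smooth graph on which the error is stable. We view $\R^{d+k}$ as a subspace of $\R^D$.

\begin{lemma}\label{lem:robust}
Given a trap, there are an open set $U\supseteq\Omega$, finitely many open \emph{target} balls in $U\cap\BB(0,8)$, a $\mathcal C^\infty$ map $\Psi:\R^d\to\R^k$ supported in $\BB(0,11)$, and numbers $1<\rho_1<\rho_2<3/2$ and $\xi_0>0$ with the following property. Let $0<\xi\leq\xi_0$, let $t\in[\rho_1,\rho_2]$, and let $\Gamma$ be the graph of $\xi\Psi$ over $U$. Let $A\subseteq\R^D$ be a finite set such that $A\cap\BB(0,9)\subseteq\Gamma$, and which contains a point of $\Gamma$ above each target. Then there are maps
\[
\omega:\partial\Delta^3\to\Conv(t,A)\cap\BB(0,9),\qquad\chi:\Conv(t,A)\to\partial\Delta^3
\]
such that $\chi\circ\omega$ has degree one and $\chi$ sends $\Conv(t,A)\setminus\BB(0,9)$ into a face.
\end{lemma}

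\begin{proof}
By (T2) and compactness, there is $0<\delta\leq(\rho-1)/4$ such that the closed $\delta$-neighborhoods $K_i$ of the $\Conv(\hat\Omega_i)$ in $\R^{d+k}$ have no common point. Let $U$ be the open $\delta'$-neighborhood of $\Omega$. For $\delta'\leq\delta/2$ small enough, $\Phi$ extends to a smooth map that is locally constant on $U$ and supported in $\BB(0,11)$.

Call the points of $\bigcup_i\sigma_i$ \emph{marked}. By (T3), they lie in $\bar\BB(0,7)$. For each marked point $v$, add to the extension $2k$ bumps of height at most $\delta/2$, one in each signed coordinate direction of $\R^k$, supported in $\BB(v,\delta')$. Choose all supports disjoint and away from the marked points, and call the result $\Psi$.

Every point of the graph of $\Psi$ over $U$ is within $\delta$ of $\hat\Omega$. The graph over $\BB(v,\delta')$ contains a horizontal $d$-ball centered at $\hat v=(v,\Phi(v))$ and the tops of the bumps, so $\hat v$ is interior to its convex hull. Hence $\hat v$ is interior to the convex hull of finitely many points of this piece of graph. This persists when these points move above small balls contained in $\BB(v,\delta')$, which we take as targets.

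Let $\rho_1=1+2\delta$, $\rho_2=\rho-\delta$ and $\xi_0=\delta/(\max|\Phi|+\delta)$. Select a point of $A\cap\Gamma$ above each target. Those associated with the points of $\sigma_i$ form a set of radius at most $1+2\delta$, whose convex hull contains $C_i=L_\xi\Conv(\hat\sigma_i)$. So $C_i\subseteq\Conv(t,A)\cap\BB(0,9)$.

Let $G_i=L_\xi K_i$ for $i\geq1$, and $G_0=L_\xi K_0\cup(\R^D\setminus\BB(0,6))$. As $G_1\subseteq\BB(0,6)$, these sets have no common point. Let $\sigma\in\Cech(t,A)$. If $\sigma$ has a point outside $\BB(0,9)$, then $\Conv(\sigma)\subseteq G_0$, because $2t<3$. Otherwise, each point of $L_\xi^{-1}\sigma$ is within $\delta$ of the lift of a point of $\Omega$. These points of $\Omega$ form a set of radius at most $t+\delta\leq\rho$, so $\Conv(\sigma)\subseteq L_\xi K_i$ for some $i$, by (T1). Thus the $G_i$ cover $\Conv(t,A)$, and Lemma \ref{lem:detect} concludes.
\end{proof}

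\subsection*{Proof of point 3 of Theorem \ref{thm:random}}

\noindent\emph{The manifold.} Take a sequence of traps, indexed by $i\geq1$, whose costs and depths converge to the values of Lemma \ref{lem:trap1} if $D=d+1$, and to $0$ as in Lemma \ref{lem:trap2} if $D\geq d+2$. Start from a smooth convex hypersurface of $\R^{d+1}\subseteq\R^D$ that coincides with $\R^d\times\{0\}$ near $[0,1]^d\times\{0\}$. Choose disjoint cubes $Z_{i,j}\subseteq[0,1]^d$ of side $2^{-i-1}j^{-2}$, for $i,j\geq1$. This is possible because the sides sum to less than $1$.

With the data that Lemma \ref{lem:robust} attaches to the $i$th trap, let $s=s_{i,j}=(\rho_1/\rho_2)^j$. Pack $Z_{i,j}$ with as many disjoint open balls $\BB(z,11s)$ as possible. For fixed $i$, there are $s^{-d+o(1)}$ of them as $j\to\infty$. Over each ball, replace the flat piece by the graph of
\[
y\mapsto s\,\xi_{i,j}\Psi\big((y-z)/s\big),
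\]
which we call a \emph{copy} of the trap at scale $s$. Choose $0<\xi_{i,j}\leq\xi_0$ so that these maps have $\mathcal C^{i+j}$-norm at most $2^{-i-j}$ times a small constant. The total displacement is then $\mathcal C^\infty$ and small, and we obtain a smooth embedded sphere $M$. Let $\mu$ be uniform on $M$.

\medskip\noindent\emph{Counting classes.} Fix one of the traps, of cost $v$. For every small $t$, one of its scales $s$ satisfies $t/s\in[\rho_1,\rho_2]$. Call a copy at this scale \emph{active} if, in its rescaled coordinates, it has no sample point above $Q\setminus U$ and has a sample point above each target.

Lemma \ref{lem:robust} gives maps $\omega_p$ and $\chi_p$ for each active copy $p$. For $p\neq q$, the map $\chi_p\circ\omega_q$ takes its values in a face and has degree zero. The spheres $\omega_p$ are therefore independent in homology, and
\begin{equation}\label{eq:active}
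\beta_2(\Conv(t,\XX_n))\geq\#\{\text{active copies at scale }s\}.
\end{equation}

\noindent\emph{Counting active copies.} Fix $1<c_1<c<c_2$. As $t$ ranges over $[c_1r_n,c_2r_n]$, a bounded number of scales $s$ occur, all in $[2c_1r_n/3,c_2r_n]$. It suffices to treat one of them. There are $n^{1-o(1)}$ copies at this scale, and their slopes tend to $0$. In each of them, the mass above $Q\setminus U$ is at most
\[
(1+o(1))\fmin v(c_2r_n)^d=(1+o(1))\frac{vc_2^d}{\alpha_d}\,\frac{\ln n}n,
\]
and the mass above each target is at least a constant times $\ln n/n$.

Couple $\XX_n$ with Poisson processes $\mathcal P^-\subseteq\mathcal P^+$ of intensities $(n-n^{2/3})\mu$ and $(n+n^{2/3})\mu$, with $\mathcal P^+\setminus\mathcal P^-$ an independent Poisson process, so that $\mathcal P^-\subseteq\XX_n\subseteq\mathcal P^+$ with high probability. When these inclusions hold, a copy is active as soon as $\mathcal P^+$ has no point above $Q\setminus U$ and $\mathcal P^-$ has a point above each target. These events are independent from one copy to another. Since the targets lie in $U$, each event has probability at least $n^{-vc_2^d/\alpha_d-o(1)}$.

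If $vc_2^d<\alpha_d$, Chebyshev's inequality shows that at least $n^{1-vc_2^d/\alpha_d-o(1)}$ copies are active with high probability. By the choice of $c_2$ and of the trap, the exponent can be made arbitrarily close to $\gamma(c)>0$. With \eqref{eq:active}, this completes the proof of Theorem \ref{thm:random}.

\begin{rem}
The same manifold shows that the factor $2$ in Proposition \ref{prop:det} is optimal. Remove from $M$ the part above $Q\setminus U$ in all copies of a trap at a small scale $s$, and let $A$ be a very dense finite subset of what remains. All these copies are active, while for $t=\rho_1s$ the ratio $\eps(A)/t$ is at most the depth plus $o(1)$. So no smaller factor works for hypersurfaces of dimension $d\geq2$, and no factor at all works when $2\leq d\leq D-2$.
\end{rem}

\section{Topology at the selected scale}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
Write $\eps=\eps(\XX_n)$ and $t_\lambda=t_\lambda(\XX_n)$. We must show that $t_\lambda/r_n\to1/\lambda$ in probability.

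First, $\eps/r_n\to1$. The upper bound is \cite[Proposition 3.9]{Div21}. For the lower bound, let $0<\delta<1$ and $r=(1-\delta)r_n$. By \cite[Lemma 4.9]{Div21}, $M$ contains at least a constant times $r^{-d}$ disjoint balls of radius $r$, each of mass at most
\[
(1+\delta)\alpha_d\fmin r^d\leq(1-\delta^2)\frac{\ln n}n.
\]
The expected number of empty ones tends to infinity, and the events that they are empty are negatively correlated. By Chebyshev's inequality, one of them is empty with high probability, so $\eps\geq r$.

Let $t^*$ be the smallest $t$ such that $\pi_M(\Conv(t,\XX_n))=M$. Theorem 4.6 and Proposition 3.4 of \cite{Div21} imply that, for every $0<\lambda<1$, with high probability,
\[
t^*\leq t_\lambda\leq(1+o(1))t^*/\lambda,\qquad t^*=(1+o(1))\eps.
\]
Let $x\in M$ be at distance $\eps$ from $\XX_n$. As $t_\lambda\geq t^*$, it is the projection of a point of $\Conv(t_\lambda,\XX_n)$, which is within $t_\lambda^2/\tau$ of $x$. Hence
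\[
\lambda t_\lambda\geq d_H(\Conv(t_\lambda,\XX_n),\XX_n)\geq\eps-t_\lambda^2/\tau.
\]
So $t_\lambda=(1+o(1))\eps/\lambda$ with high probability.
\end{proof}

The estimator is minimax for $\lambda<(1+2/d)^{-1/d}$ by \cite[Theorem 6.2]{Div21}. For $d=2$, this bound coincides with our threshold $2^{-1/d}$. For $d\geq3$ it is larger, and the slopes in between give minimax estimators that may have polynomially many spurious classes on a hypersurface.

\section{Discussion and further works}

We have determined which topological errors a $t$-convex hull can make, and the worst-case exponent of their number for random samples. The selected scale is not the cause of these errors, since $\Cech(t_\lambda(\XX_n),\XX_n)$ has the homotopy type of $M$ with high probability for every $\lambda<1$. They can be removed by keeping fewer simplices. The alpha complex of parameter $t$ is contained in $\Conv(t,A)$ and is a deformation retract of $A^t$ \cite{Ede95}. When $t\leq\tau/10$ and $\eps(A)+t^2/\tau\leq t$, it thus has the homotopy type of $M$ and projects onto $M$, so that its Hausdorff distance to $M$ is still at most $t^2/\tau$.

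The sphere in Theorem \ref{thm:random} is smooth but built for the purpose. We do not know whether a real analytic manifold can produce as many spurious classes. We have also not treated the critical case $c^d=2$, nor samples with noise, to which Theorem \ref{thm:char} applies but Proposition \ref{prop:fiber} does not.

\appendix
\section{Proof of Lemma \ref{lem:pair}}\label{app}

Let $K$ be the source of $\varphi$. Call a finite simplicial complex $N\supseteq K$ \emph{good} if it has a subcomplex $N_0$ that contains $K$ and all vertices and edges of $N$, and such that $K\subseteq N_0$ is a homotopy equivalence. The complex $K$ is good.

Coning off a nonempty connected subcomplex $L$ of a good complex, with a new vertex $w$, gives a good complex. Indeed, let $T$ be a spanning tree of $L$. Then $T\subseteq N_0$, and $N_0\cup(w*T)$ contains all the new edges and deformation retracts onto $N_0$.

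Make $\varphi$ cellular and let $Z$ be its mapping cylinder. The pair $(Z,K)$ is $1$-connected. By Whitehead's cell trading \cite[(7.3)]{Coh73}, applied to each component, $Z$ is homotopy equivalent relative to $K$ to a complex obtained from $K$ by attaching finitely many cells of dimension at least $2$. It is therefore enough to show that attaching such a cell to a good complex $N$ gives a good complex, up to homotopy equivalence relative to $N$.

Represent the attaching map by a simplicial map $f:\Sigma\to N$, where $\Sigma$ is a triangulated sphere of dimension at least $1$. Let $N'$ have as vertices those of $N$ and those of $\Sigma$, and as simplices the sets that $\mathrm{id}\sqcup f$ sends to simplices of $N$. It is obtained from $N$ by adding the vertices $v$ of $\Sigma$ one at a time, each time coning off the closed star of $f(v)$ in the current complex. Closed stars are contractible, so $N'$ is good and deformation retracts onto $N$. The inclusion $\Sigma\subseteq N'$ is contiguous to $f$, hence homotopic to it. Coning off the connected subcomplex $\Sigma$ attaches the cell and gives a good complex. This proves the first assertion.

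For the second, the barycentric subdivision of $N$ is obtained from that of $N_0$ by coning off the subdivided boundaries of the simplices of $N\setminus N_0$, in order of increasing dimension. These simplices have dimension at least $2$, so their boundaries are connected. The subdivision is thus good, with the subdivision of $N_0$ in the role of $K$, and we may iterate.

\end{document}
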